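# Sharp sample sizes for linking connectivity and activity in low-rank recurrent networks

Claude

*Autonomous unpublished manuscript*

## Summary

Mastrogiuseppe and Ostojic (2018) proposed to distinguish recurrent from feed-forward origins of low-dimensional activity by recording a subset of neurons and measuring the synapses among them. Similarly tuned neurons should be more strongly connected in the recurrent case only. Here we determine what any analysis of this experiment can achieve when $k$ of the $N$ units of their model are sampled at random. We assume a fixed rank, Gaussian or bounded loadings drawn independently for each unit, and a private Gaussian input to each unit. We treat stationary responses to finitely many stimuli (random strength $g<1$, non-degenerate mean-field solutions) and discrete-time trajectories of fixed length (any $g$).

We obtain the joint law of the sampled responses and synapses, in total variation, for all $k=o(N)$. Purely random networks turn out to display like-to-like connectivity of the same order as the predicted effect. Every low-rank structure falls into one of three classes: it becomes distinguishable from feed-forward drive at $k\sim N^{1/2}$, at $k\sim N^{2/3}$, or at no $k=o(N)$. We construct a unit-rank Go-Nogo network in the second class. We also give a three-neuron statistic that detects every structure contributing to the mean-field activity once $k\gg N^{2/3}$, an exponent that cannot be lowered.

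## Introduction

Low-dimensional activity in a cortical area may be generated by its own recurrent connections or inherited from its inputs. Recordings alone are a poor guide to the mechanism. Models fitted to a subset of neurons can misidentify it (Qian et al., 2024), and random networks can reproduce the observed dimensionality (Zhao et al., 2026). Experiments that measure both responses and synapses offer a way forward (Ko et al., 2011; Ding et al., 2025).

Mastrogiuseppe and Ostojic (2018) made a prediction for such experiments. In their model, connectivity is the sum of a random matrix and an independent, weak, low-rank matrix. They predicted that synaptic weights correlate with products of principal-component loadings or regression coefficients when the low-rank part generates the activity, and that this correlation is absent when the activity is feed-forward. They cautioned that the correlation may be weak. Their supporting simulations averaged over realizations of the random matrix, whereas an experiment sees one realization.

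Later work extended the model to correlated structure (Schuessler et al., 2020) and to several populations (Beiran et al., 2021). In statistics, sharp detection limits are known for a low-rank matrix in noise (Perry et al., 2018), including cases where each node carries side information (Deshpande et al., 2018). There the side information is independent of the noise matrix. Neural activity is instead a nonlinear function of that matrix, including all its unobserved entries. To our knowledge, neither the law of a joint sample of responses and synapses nor the size that such a sample must have was known.

Here we determine both. The pairwise prediction can fail in two ways: a network without structure can show the correlation, and a structure that performs the task can add nothing to it. We derive a replacement involving three neurons, and prove that no test improves on its sample size in the worst case.

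## Results

We consider the networks of Mastrogiuseppe and Ostojic (2018),

$$
\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+\text{input}_i,\qquad
J_{ij}=g\chi_{ij}+P_{ij},\qquad P_{ij}=\frac{m_i\cdot n_j}{N}. \tag{1}
$$

Here $\phi=\tanh$, $g>0$, the $\chi_{ij}$ are independent $\mathcal N(0,1/N)$, and $m_i,n_i\in\mathbb R^r$. From now on, $x_i=(x_i^1,\dots,x_i^d)$ denotes the vector of recorded responses of unit $i$. The rank $r$ and the number $d$ are fixed as $N\to\infty$. We treat two protocols.

- **Protocol S.** The responses are equilibria for $d$ constant stimuli, and $g<1$. We set $\varphi^t(x)=\phi(x^t)$.
- **Protocol T.** The responses are $d$ successive states of the Euler discretization of Eq. 1 with step $\delta\in(0,1]$, and $g$ is arbitrary. We set $\varphi^t(x)=\delta\sum_{t'<t}(1-\delta)^{t-1-t'}\phi(x^{t'})$.

In both cases the responses solve

$$
x_i=\sum_{j=1}^N J_{ij}\varphi(x_j)+I_i+\xi_i . \tag{2}
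$$

The vector $I_i\in\mathbb R^d$ is the feed-forward input, and the $\xi_i\sim\mathcal N(0,\Gamma)$ are independent private inputs. The covariance $\Gamma$ is fixed and positive definite, and may be arbitrarily small. In protocol T, both terms are filtered by the leak and include the initial state.

The loadings $\theta_i=(m_i,n_i,I_i)$ are independent and identically distributed, and independent of $\chi$ and $\xi$. Each is the sum of a possibly degenerate Gaussian vector and an independent bounded vector. We take $\mathbb E[mm^T]$ and $\mathbb E[nn^T]$ invertible, since otherwise $r$ can be reduced. Purely random networks correspond to $r=0$.

The mean-field theory involves a pair $\omega=(K,Q)$, where the columns $\kappa^t$ of $K\in\mathbb R^{r\times d}$ are the overlaps and $Q\succeq0$ is $d\times d$. A typical unit has response

$$
x=\mu+\zeta,\qquad \mu=K^Tm+I,\qquad \zeta\sim\mathcal N(0,V),\qquad V=\Gamma+g^2Q,
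$$

with $\zeta$ independent of $\theta$. Self-consistency requires

$$
\omega=F(\omega):=\big(\mathbb E[n\,\varphi(x)^T],\ \mathbb E[\varphi(x)\varphi(x)^T]\big). \tag{3}
$$

We write $\hat\omega=(\hat K,\hat Q)$ for the corresponding averages over the $N$ units of a network.

In protocol T, Eq. 3 has a unique solution $\omega^*$, and nothing more is assumed. In protocol S we make two further assumptions:

1. For each stimulus taken alone, $1$ is not an eigenvalue of the Jacobian of $F$ at any solution. This excludes bifurcation points and continuous attractors.
2. The recorded equilibrium is chosen by a measurable rule for which $\hat\omega$ converges in probability to one solution $\omega^*$. This is automatic when the solution is unique (Lemma 1).

These assumptions hold throughout, and single-unit expectations refer to $\omega^*$. The **sample** consists of the responses $x_i$ and all weights $J_{ij}$ among $k$ units chosen uniformly at random. Inputs and loadings are not observed. We write $a\ll b$ for $a=o(b)$. All proofs are in the *Methods*.

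### Joint statistics of responses and synapses

Define a law $\mathsf L_k$ as follows. Draw $k$ independent mean-field units $(\theta_i,\zeta_i,x_i)$, write $\varphi_j=\varphi(x_j)$, and set

$$
J_{ij}=\frac{m_i\cdot n_j+g^2\zeta_i^TV^{-1}\varphi_j}{N}+\frac{g}{\sqrt N}Z_{ij}. \tag{4}
$$

Given the units, the rows of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors, with

$$
\Sigma_{jl}=\delta_{jl}-\frac{g^2}{N}\varphi_j^TV^{-1}\varphi_l .
$$

For $k\ll N$ and large $N$, we have $\tfrac12\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$.

Let $p$ be the density of $x$, and define

$$
\bar m(x)=\mathbb E[m\mid x],\quad \bar n(x)=\mathbb E[n\mid x],\quad
h(x,x')=\bar m(x)\cdot\bar n(x'),\quad s(x)=-\nabla\log p(x).
$$

Thus $\bar m$ and $\bar n$ are the parts of the connectivity vectors that can be predicted from a unit's responses.

**Theorem 1.**

*(a) If $k\ll N$, the total variation distance between the law of the sample and its law under $\mathsf L_k$ tends to zero.*

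*(b) If $k\ll N^{2/3}$, the same holds for a simpler law. The responses are independent with density $p$. Given them, the weights are independent Gaussians with variance $g^2/N$ and mean*

$$
\frac1N\Big[h(x_i,x_j)+g^2\,s(x_i)\cdot\varphi(x_j)\Big]. \tag{5}
$$

Below $N^{2/3}$ units, the weights therefore carry no information on the structure beyond the function $h$.

### Like-to-like connectivity in purely random networks

The second term of Eq. 5 is present when $P=0$, and has the same order as the structured term. It arises because a strongly responding unit is likely to have received, by chance, positive weights from other active units. It is determined by $g$ and the distribution of responses, so it provides a baseline that needs no model of the inputs.

Principal-component loadings and regression coefficients are linear functions of a unit's responses. Let $e(x)=a\cdot(x-\mathbb Ex)$ be a fixed linear function, normalized to unit variance. The correlation between weights and tuning is measured by

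$$
\beta=\frac{N}{k^2}\sum_{i,j\le k}J_{ij}\,e(x_i)e(x_j).
$$

**Corollary 1.** *If $N^{1/2}\ll k\ll N$, then in probability*

$$
\beta\to \mathbb E[m\,e]\cdot\mathbb E[n\,e]+g^2\,\mathbb E\big[e\;a\cdot\varphi(x)\big]. \tag{6}
$$

*In protocol S, if $e$ is the standardized response to stimulus $t$, the second term is*

$$
g^2\,\frac{\mathrm{Cov}(x^t,\phi(x^t))}{\mathrm{Var}(x^t)}>0 .
$$

Within a single network, a positive correlation is thus not evidence of recurrent structure. Averaging over realizations of $\chi$, as in Fig. 3F of Mastrogiuseppe and Ostojic (2018), suppresses this term.

### Three sample sizes

The **feed-forward twin** of a network has the same $g$ and $\Gamma$, no structure, and inputs $\mu_i=K^Tm_i+I_i$. It receives from outside what the original network generates recurrently, and has the same mean-field responses.

Let $\tau_k$ be the total variation distance between samples from the two networks. The smallest sum of the two error probabilities of any test is $1-\tau_k$, even if the test knows all model parameters. Write $\|h\|^2=\mathbb E\,h(x,x')^2$ for independent $x,x'$.

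**Theorem 2.** *Exactly one of the following cases holds.*

*(i) $h\ne0$. If $k/\sqrt N\to\alpha\in[0,\infty]$, then*

$$
\tau_k\to\mathrm{erf}\Big(\frac{\alpha\|h\|}{2\sqrt2\,g}\Big).
$$

*(ii) $h=0$, but $\bar m\ne0$ or $\bar n\neq0$. Then $\tau_k\to0$ if $k\ll N^{2/3}$, and $\tau_k\to1$ if $k\gg N^{2/3}$.*

*(iii) $\bar m=\bar n=0$. Then $\tau_k\to0$ for every $k\ll N$.*

For unit rank, the classification has a simple form.

| Connectivity vectors visible in the responses | Units required |
|---|---|
| both | of order $N^{1/2}$ |
| exactly one | of order $N^{2/3}$ |
| neither | no $o(N)$ suffices |

Choosing which synapses to measure saves little. Suppose that $k\ll N$ random units are recorded, and that $M$ synapses among them are then selected on the basis of the responses. The distance still tends to zero whenever $M\ll N/\log^2N$.

### A three-neuron signature of recurrent structure

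A structure contributes to the mean-field activity exactly when $K\ne0$. Since $K=\mathbb E[\bar n(x)\varphi(x)^T]$, it then belongs to class (i) or (ii). All such structures can be detected from pairs of synapses that converge on the same target. For a bounded function $f$, let

$$
T_f=\frac{N^2}{k^3}\sum_{i\le k}\ \sum_{\substack{j,l\le k\\ j\ne l}}J_{ij}J_{il}\,f(x_j)f(x_l). \tag{7}
$$

**Theorem 3.** *If $N^{2/3}\ll k\ll N$, then in probability*

$$
T_f\to\mathbb E\big[(m\cdot\mathbb E[nf(x)])^2\big].
$$

*In particular, $T_{\varphi^t}\to\mathbb E[(m\cdot\kappa^t)^2]$.*

The last limit is the mean square of the structured recurrent input. It is zero in every purely random network, whatever the inputs, and positive whenever $\kappa^t\neq0$. Computing $T_{\varphi^t}$ requires neither $g$ nor the inputs. The random part leaves no bias, because its contribution to the mean in Eq. 4 is cancelled exactly by the correlations in $\Sigma$.

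### Implementing a discrimination task without a pairwise signature

We finally show that class (ii) contains a solution of the Go-Nogo task. Take protocol S with two stimuli and $\Gamma=\sigma^2\mathrm{Id}$. Let the readout weights $w_i$ and the inputs $I_i^A,I_i^B$ be independent standard Gaussians. The readout $N^{-1}\sum_iw_i\phi(x_i^t)$ should be positive for $A$ and vanish for $B$. We compare two unit-rank designs:

$$
\text{original: } m=w,\ \ n=\lambda I^A;\qquad
\text{rotated: } m=\frac{w-I^A}{\sqrt2},\ \ n=\lambda\frac{w+I^A}{\sqrt2}. \tag{8}
$$

Up to the gain $\lambda$, the first is the design of Mastrogiuseppe and Ostojic (2018). The two connectivity matrices have the same law.

**Theorem 4.** *For every $0<g<1$ and $\sigma>0$, there is $\lambda>0$ for which both designs have a unique, non-degenerate mean-field solution and solve the task as $N\to\infty$. The original design is in class (i). The rotated design has $\kappa^A=1/\sqrt2$ and is in class (ii).*

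The original structure adds a readout component to the input. The rotated structure also removes part of the input, which leaves the stationary response independent of $m$. Its pairwise rule, Eq. 5, is then exactly that of its feed-forward twin, while $T_{\varphi^A}\to1/2$. By Theorem 2, no test that covers all structures with $K\ne0$ can lower the exponent $2/3$ of Theorem 3.

## Discussion

These results suggest three changes to the proposed experiment. First, the correlation between weights and tuning should be compared with the baseline in Eq. 6. Second, the absence of an excess does not rule out recurrent structure, and should be followed by the convergent-pair statistic. Third, transients can reduce the sample needed. If the rotated network is recorded in protocol T from rest, its first evoked response lies along $I^A$, which is correlated with both $m$ and $n$. The network then belongs to class (i).

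Several related effects are known. A synapse induces correlations between the neurons it connects (Pernice et al., 2011), and connectome-based models attribute much of feature selectivity to random heterogeneity (Buendía et al., 2025). Eq. 5 gives the exact counterpart for the mean weight in a nonlinear network. Local motifs have been related to low-rank structure (Shao and Ostojic, 2023), and signed counts of two-edge paths are optimal in some tests on latent-space graphs (Göbel et al., 2026). Eq. 7 is an activity-weighted statistic of that kind.

Our analysis has limits. The random weights are Gaussian and all-to-all. Equilibria at $g\ge1$, continuous attractors and continuous-time recordings are not covered. The rotated design needs one tuned parameter, and serves as a worst case. We do not determine what happens in class (iii) when $k$ is proportional to $N$. Finally, the lower bounds concern passive observation of a random subset of units. They do not apply to perturbation experiments, or to reconstructions of all the inputs of a few neurons.

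## Methods

Constants $C,c>0$ do not depend on $N$ or $k$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ on matrices are the operator and Frobenius norms.

### The network model

Eq. 2 has a solution by Brouwer's theorem, because $\varphi$ is bounded. Likewise Eq. 3 has a solution, because $F$ has bounded range. The map $F$ is smooth wherever $\Gamma+g^2Q\succ0$. We first check that $\mathrm{Id}-DF$ is invertible at every solution.

In protocol T, an entry of $F(\omega)$ whose largest time index is $t$ depends only on entries of $\omega$ with all indices below $t$. The solution is therefore unique, and $DF$ is nilpotent.

In protocol S, the equations for $(\kappa^t,Q_{tt})$ are closed for each $t$. The equation for $Q_{tt'}$, $t\ne t'$, involves only these variables and $Q_{tt'}$ itself. By Gaussian integration by parts, its derivative in $Q_{tt'}$ is $g^2\mathbb E[\phi'(x^t)\phi'(x^{t'})]<1$. Hence $DF$ is block triangular, and non-degeneracy for each stimulus implies non-degeneracy of the full system. The same holds for uniqueness.

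If $P=0$ in protocol S, the derivative of the equation for $Q_{tt}$ is $g^2\mathbb E[\phi'^2+\phi\phi'']\le g^2<1$. Purely random networks thus always have a unique, non-degenerate solution. For the twin, this solution is the matrix $Q$ of the original network. Its law $\mathsf L_k$ is Eq. 4 with the term $m_i\cdot n_j$ deleted.

### Overview of the proof

We compare the whole network with a reference law in which the units are independent. The comparison uses the Kac–Rice formula, which has served to count equilibria of random networks (Wainrib and Touboul, 2013; Stubenrauch et al., 2025; Touboul, 2027). The last work also bounds the Jacobian determinant through its second moment. Those studies concern exponential growth rates, whereas we need bounds up to constant factors.

Conditioning a Gaussian matrix on the activity it produces is a device of Bolthausen (2014). Independence of a fixed number of units was proved for discrete-time random networks by Moynot and Samuelides (2002). Independence of $o(N)$ particles was proved for mean-field Gibbs measures by Ben Arous and Zeitouni (1999). Theorem 1 also describes the weights between the sampled units.

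We then average over the unobserved loadings. This step uses the second-moment method (Ingster and Suslina, 2003) and the decoupling argument of Rudelson and Vershynin (2013).

### Details of the comparison with independent units

Relabel the units by an independent uniform permutation. The triple $(\theta,X,J)$, with $X=(x_i)_{i\le N}$, is then exchangeable, and the sample consists of the first $k$ units. Denote its law by $\mathbb P$.

Let $p_\omega(x\mid\theta)$ be the density of $\mathcal N(K^Tm+I,\ \Gamma+g^2Q)$. For arbitrary $(\theta,X)$, let $\Phi$ be the $N\times d$ matrix with rows $\varphi(x_j)$, and put

$$
\hat V=\Gamma+g^2\hat Q,\qquad \hat\zeta_i=x_i-\hat K^Tm_i-I_i .
$$

Let $\mathcal R(dJ\mid\theta,X)$ be the law under which the rows of $J$ are independent Gaussians with

$$
\text{mean }\Big(\frac{m_i\cdot n_j+g^2\hat\zeta_i^T\hat V^{-1}\varphi_j}{N}\Big)_{j\le N},\qquad
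\text{covariance }\frac{g^2}{N}\Big(\mathrm{Id}-\frac{g^2}{N}\Phi\hat V^{-1}\Phi^T\Big). \tag{9}
$$

We define two measures on $(\theta,X,J)$. In both, $\theta$ has its original law and $J$ has conditional law $\mathcal R$.

- Under the probability measure $\nu_\omega$, $X$ has density $\prod_ip_\omega(x_i\mid\theta_i)$.
- Under the measure $\Lambda$, $X$ has density $\prod_ip_{\hat\omega}(x_i\mid\theta_i)$.

Let $\Omega^*$ be the set of solutions of Eq. 3. It is compact and its points are isolated, so it is finite.

**Lemma 1.** *For any rule selecting a solution of Eq. 2, $\sqrt N\,\mathrm{dist}(\hat\omega,\Omega^*)$ is bounded in probability. If $\hat\omega\to\omega^*$ in probability, then $\nu_{\omega^*}(A_N)\to0$ implies $\mathbb P(A_N)\to0$ for any events $A_N$.*

*Proof.*

**Step 1: counting solutions.** Fix $(\theta,J)$ and apply the area formula to the map $X\mapsto X-J\Phi-I$, whose value at a solution is $\xi$. Call its Jacobian determinant $\mathcal D$. For fixed $X$, the vector $g\Phi^T\chi_i+\xi_i$ is $\mathcal N(0,\hat V)$, where $\chi_i$ is the $i$th row of $\chi$. Conditioning this vector to equal $\hat\zeta_i$ gives Eq. 9. Hence, for any $\Psi\ge0$,

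$$
\mathbb E\sum_{X\text{ solving Eq. 2}}\Psi(\theta,X,J)=\int\Psi\,|\mathcal D|\,d\Lambda . \tag{10}
$$

Let $\mathcal G=\{N^{-1}\sum_i(|\theta_i|^2+|x_i|^2)\le R\}$. With probability tending to one, $\|\chi\|\le3$ and the empirical second moments of $\theta$ and $\xi$ are bounded. As $\varphi$ is bounded, Eq. 2 gives $\mathbb P(\mathcal G)\to1$ for a large fixed $R$. On $\mathcal G$, $\hat\omega$ lies in a fixed compact convex set $\Omega\subset\{Q\succeq0\}$, which we take to contain $\Omega^*$.

**Step 2: the mass of $\Lambda$.** On $\Omega$, the second derivatives of $\log p_\omega(x\mid\theta)$ in $\omega$ are at most $C(1+|\theta|^2+|x|^2)$. So on $\mathcal G$, for $\omega\in\Omega$,

$$
\frac{d\Lambda}{d\nu_\omega}\le\exp\Big(\sqrt N|\hat\omega-\omega|\,|Y_\omega|+CN|\hat\omega-\omega|^2\Big),\qquad
Y_\omega=\frac1{\sqrt N}\sum_i\nabla_\omega\log p_\omega(x_i\mid\theta_i).
$$

Under $\nu_\omega$ the summands are independent, centered and sub-exponential, uniformly in $\omega$. Each fixed exponential moment of $|Y_\omega|$ is therefore bounded for large $N$. By Cauchy–Schwarz, for fixed $\rho$, large $N$ and any event $A$,

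$$
\Lambda\big(A\cap\mathcal G\cap\{\sqrt N|\hat\omega-\omega|\le\rho\}\big)\le C_\rho\,\nu_\omega(A)^{1/2}. \tag{11}
$$

Under $\nu_\omega$, $\hat\omega$ is an average of independent sub-Gaussian vectors with mean $F(\omega)$. Non-degeneracy and compactness give $|F(\omega)-\omega|\ge c\,\mathrm{dist}(\omega,\Omega^*)$ on $\Omega$. Thus

$$
\nu_\omega\big(\sqrt N|\hat\omega-\omega|\le1\big)\le Ce^{-cN\,\mathrm{dist}(\omega,\Omega^*)^2}.
$$

Insert this into Eq. 11 with $\rho=1$, and sum over a maximal $N^{-1/2}$-separated subset of $\Omega$. The number of its points within $\rho/\sqrt N$ of $\Omega^*$ is bounded by a polynomial in $\rho$, uniformly in $N$. We obtain, for all $\rho\ge0$,

$$
\Lambda\big(\mathcal G\cap\{\sqrt N\,\mathrm{dist}(\hat\omega,\Omega^*)\ge\rho\}\big)\le Ce^{-c\rho^2}. \tag{12}
$$

In particular, $\Lambda(\mathcal G)\le C$.

**Step 3: the determinant is bounded in probability.** In protocol T the Jacobian is triangular in time and $\mathcal D=1$. In protocol S, $\mathcal D$ is a product of one factor per stimulus, and each column of $X$ solves the problem for that stimulus alone. It suffices to treat $d=1$, where $\mathcal D=\det(\mathrm{Id}-JD)$ with $D=\mathrm{diag}(\phi'(x_i))$.

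Under $\mathcal R$ we can write $J=\bar J+g\chi'W$, where $\chi'$ is a copy of $\chi$ and $\|W\|\le1$. The mean $\bar J$ has rank at most $r+1$, and $\|\bar J\|\le C$ on $\mathcal G$. Put $B=\mathrm{Id}-\bar JD$. By continuity we may assume $B$ invertible. Let $s_1\ge\dots\ge s_N$ be the singular values of $WDB^{-1}$.

By rotation invariance, $\mathcal D/\det B$ has the law of $\det(\mathrm{Id}-g\chi'\,\mathrm{diag}(s_j))$. Distinct principal minors of $\chi'$ are orthogonal, as one sees by flipping the sign of a row. A minor of size $\ell$ has second moment $\ell!/N^\ell$. Therefore

$$
\int\mathcal D^2\,d\mathcal R=\sum_{L\subset\{1,\dots,N\}}g^{2|L|}\,\frac{|L|!}{N^{|L|}}\,(\det B)^2\prod_{j\in L}s_j^2 .
$$

Each $s_j$ is at most the $j$th singular value of $B^{-1}$. So $|\det B|\prod_{j\in L}s_j$ is at most a product of $N-|L|$ of the singular values of $B$. At most $r+1$ of these exceed one, because $B$ is the identity on a subspace of codimension at most $r+1$. Since $\binom N\ell\ell!\le N^\ell$,

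$$
\int\mathcal D^2\,d\mathcal R\le\frac{(1+\|\bar J\|)^{2r+2}}{1-g^2}\le C\qquad\text{on }\mathcal G .
$$

Eq. 10 with $\Psi=|\mathcal D|1_{\mathcal G}$ now gives $\mathbb E[|\mathcal D|1_{\mathcal G}]\le C\Lambda(\mathcal G)\le C$ for the selected solution. Markov's inequality completes this step.

**Step 4: conclusion.** By Eq. 10, for any $D_0>0$,

$$
\mathbb P(A\cap\mathcal G\cap\{|\mathcal D|\le D_0\})\le D_0\,\Lambda(A\cap\mathcal G).
$$

Together with Eq. 12 and Step 3, this proves the first claim. With Eq. 11, it gives

$$
\mathbb P(A_N)\le\mathbb P(\mathcal G^c)+\mathbb P(|\mathcal D|>D_0)+\mathbb P(\sqrt N|\hat\omega-\omega^*|>\rho)+D_0C_\rho\,\nu_{\omega^*}(A_N)^{1/2}.
$$

Letting $N\to\infty$, and then $D_0,\rho\to\infty$, proves the second claim. ∎

#### Proof of Theorem 1(a)

We first prove the statement with $\nu_{\omega^*}$ in place of $\mathbb P$. Under $\nu_{\omega^*}$ the units are independent mean-field units, and $\hat\omega-\omega^*=O_P(N^{-1/2})$. Given all $N$ units, the sampled weights follow Eq. 4 with $(\hat\zeta_i,\hat V)$ in place of $(\zeta_i,V)$. We have

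$$
|\hat V^{-1}\hat\zeta_i-V^{-1}\zeta_i|\le C|\hat\omega-\omega^*|\,(|m_i|+|\zeta_i|),
$$

and each entry of $\Sigma$ changes by at most $C|\hat\omega-\omega^*|/N$. The Kullback–Leibler divergence between the two conditional Gaussian laws is therefore $O_P(k^2/N^2+k^3/N^3)$. By Pinsker's inequality and bounded convergence, the total variation distance tends to zero for every $k\ll N$.

To transfer this to $\mathbb P$, choose $b_N\to\infty$ with $b_Nk\ll N$, and split the first $b_Nk$ units into blocks of size $k$. Let $A_N$ be any measurable set of sample values. Let $\pi_N$ be the fraction of blocks whose responses and internal weights lie in $A_N$.

Under $\mathsf L_{b_Nk}$ the blocks are independent with law $\mathsf L_k$. Indeed, they use disjoint rows of $Z$, and the restriction of $\Sigma$ to a block depends only on that block. Hence $\pi_N-\mathsf L_k(A_N)\to0$ in probability under $\mathsf L_{b_Nk}$. The same then holds under $\nu_{\omega^*}$, and by Lemma 1 under $\mathbb P$.

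Exchangeability gives $\mathbb E\pi_N=\mathbb P(\text{sample}\in A_N)$. So $\mathbb P(\text{sample}\in A_N)-\mathsf L_k(A_N)\to0$ for every sequence $A_N$, which is the claim. ∎

### Averaging over unobserved loadings

**Lemma 2.** *Let $(u_i,v_i)$, $i\le k$, be independent pairs of vectors of fixed dimension, with means $(\bar u_i,\bar v_i)$ and uniformly sub-Gaussian deviations $(\tilde u_i,\tilde v_i)$. Put $b=\sum_i(|\bar u_i|^2+|\bar v_i|^2)$. Let $Z$ be independent of them, with independent $\mathcal N(0,\Sigma)$ rows and $\Sigma\succeq\frac12\mathrm{Id}$. Suppose that*

$$
\epsilon^2(b+k)\to0,\qquad \gamma:=\epsilon^4k(b+k)(b+1)\to0 .
$$

*Then the total variation distance between the laws of $(\epsilon\,u_i\cdot v_j+Z_{ij})$ and $(\epsilon\,\bar u_i\cdot\bar v_j+Z_{ij})$ tends to zero.*

*Proof.* Put $M_{ij}=\epsilon(u_i\cdot v_j-\bar u_i\cdot\bar v_j)$. We must compare $Z+M$ with $Z$. Since $\mathbb E\sum_iM_{ii}^2\le C\epsilon^2(b+k)$, deleting the diagonal of $M$ changes the law of $Z+M$ by $o(1)$. We assume it deleted.

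We claim that for a fixed matrix $A$ with $\epsilon\|A\|_F\le c$,

$$
\mathbb E\,e^{\langle M,A\rangle}\le\exp\big(C\epsilon^2\|A\|_F^2(b+1)\big). \tag{13}
$$

By Hölder's inequality, we may treat the terms $\tilde u_i\cdot\bar v_j$, $\bar u_i\cdot\tilde v_j$ and $\tilde u_i\cdot\tilde v_j$ separately. The first two are linear in independent sub-Gaussian vectors, and contribute at most $C\epsilon^2\|A\|_F^2\,b$ to the exponent.

For the third, the sum over $i\ne j$ equals four times the average, over uniformly random subsets $U$, of the sum over $i\in U$, $j\notin U$. By Jensen's inequality we may fix $U$. Integrating over $(\tilde u_i)_{i\in U}$ leaves at most

$$
\mathbb E\exp\Big(C\epsilon^2\sum_{i\in U}|y_i|^2\Big),\qquad y_i=\sum_{j\notin U}A_{ij}\tilde v_j .
$$

For each non-zero row $A_i$, the vector $y_i/|A_i|$ is uniformly sub-Gaussian. Jensen's inequality with weights $|A_i|^2/\|A\|_F^2$ bounds the last expectation by $\exp(C\epsilon^2\|A\|_F^2)$. This proves Eq. 13.

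Next, $\mathbb E\|M\|_F^2\le C\epsilon^2k(b+k)$, so the event

$$
\mathcal E=\{\|M\|_F^2\le\gamma^{-1/2}\epsilon^2k(b+k)\}
$$

has probability $1-O(\sqrt\gamma)$. Condition $M$ on $\mathcal E$. The likelihood ratio of $Z+M$ with respect to $Z$ then has second moment

$$
\frac{\mathbb E\big[e^{\langle M,M'\Sigma^{-1}\rangle}1_{\mathcal E}(M)1_{\mathcal E}(M')\big]}{\Pr(\mathcal E)^2},
$$

where $M'$ is an independent copy of $M$. Drop the first indicator and apply Eq. 13 with $A=M'\Sigma^{-1}$. The second moment is at most $e^{C\sqrt\gamma}/\Pr(\mathcal E)^2\to1$, so the total variation distance tends to zero. ∎

#### Proof of Theorem 1(b)

Put

$$
u_i=(m_i,\ g^2V^{-1}\zeta_i),\qquad v_i=(n_i,\ \varphi_i),\qquad \epsilon=\frac1{g\sqrt N}.
$$

Eq. 4 then reads $\sqrt NJ_{ij}/g=\epsilon\,u_i\cdot v_j+Z_{ij}$.

We check that conditioning preserves uniform sub-Gaussianity. Write $y=(\theta,\zeta)=y_0+y_1$, with $y_0$ centered Gaussian and $y_1$ independent and bounded. For any linear map $\Pi$, Gaussian regression gives $y_0=H\Pi y_0+y_\perp$, where $y_\perp$ is independent of $(\Pi y_0,y_1)$. Thus

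$$
y=H\Pi y+(\mathrm{Id}-H\Pi)y_1+y_\perp .
$$

Given $\Pi y$, this is a constant, plus a bounded vector, plus a Gaussian of fixed covariance.

Now condition on the responses. Then $\bar v_i=(\bar n(x_i),\varphi_i)$. Differentiating $p$ under the expectation gives $V^{-1}\mathbb E[\zeta\mid x]=s(x)$, which is Tweedie's formula (Efron, 2011). So $\bar u_i=(\bar m(x_i),g^2s(x_i))$.

We have $b=O_P(k)$, and hence $\gamma=O_P(k^3/N^2)\to0$. Lemma 2 replaces the mean in Eq. 4 by Eq. 5. Finally, replacing $\Sigma$ by the identity costs a Kullback–Leibler divergence of at most $Ck\|\Sigma-\mathrm{Id}\|_F^2\le Ck^3/N^2\to0$. ∎

### Analysis of the statistics

By Theorem 1(a), convergence in probability can be established under $\mathsf L_k$.

#### Proof of Corollary 1

With $e_i=e(x_i)$, Eq. 4 gives

$$
\beta=\Big(\frac1k\sum_iu_ie_i\Big)\cdot\Big(\frac1k\sum_jv_je_j\Big)+O_P(\sqrt N/k).
$$

Since $\mathbb E[V^{-1}\zeta\,e]=a$, the law of large numbers gives Eq. 6. The covariance is positive because $\phi$ is strictly increasing and $x^t$ is not constant. ∎

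#### Proof of Theorem 3

Write $f_j=f(x_j)$, and let $\langle\cdot\rangle$ denote the average over the sample. Then

$$
T_f=\frac1k\sum_iR_i^2-\frac{N^2}{k^3}\sum_{i,j}J_{ij}^2f_j^2,\qquad R_i=\frac Nk\sum_jJ_{ij}f_j .
$$

Given the units, the second term has mean $g^2N\langle f^2\rangle/k+O_P(1/k)$ and variance $O_P(N^2/k^4)$.

Given the units, the $R_i$ are independent Gaussians with mean $u_i\cdot\langle vf\rangle$ and variance

$$
\frac{g^2N}{k^2}f^T\Sigma f=\frac{g^2N}{k}\langle f^2\rangle-g^4\langle\varphi f\rangle^TV^{-1}\langle\varphi f\rangle .
$$

The average of the $R_i^2$ therefore differs from its conditional mean by $O_P(N/k^{3/2})=o_P(1)$. The terms of order $N/k$ cancel. With $\psi=\mathbb E[\varphi f]$, we obtain

$$
T_f\to\mathbb E\big[(m\cdot\mathbb E[nf]+g^2\psi^TV^{-1}\zeta)^2\big]-g^4\psi^TV^{-1}\psi .
$$

Since $\zeta\sim\mathcal N(0,V)$ is independent of $m$, this equals $\mathbb E[(m\cdot\mathbb E[nf])^2]$. ∎

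We also need the statistic $T_f'$ obtained by transposing $J$ in Eq. 7. Given the units, the column sums $R_j'=\frac Nk\sum_iJ_{ij}f_i$ form a Gaussian vector with means $\langle uf\rangle\cdot v_j$ and covariance $g^2N\langle f^2\rangle\Sigma/k$. As $\Sigma\preceq\mathrm{Id}$ and $\mathrm{tr}\,\Sigma=k+O(k/N)$, the same computation gives, for $N^{2/3}\ll k\ll N$,

$$
T_f'\to\mathbb E\big[(\mathbb E[mf]\cdot n+g^2\,\mathbb E[sf]\cdot\varphi(x))^2\big]. \tag{14}
$$

#### Proof of Theorem 2

The distance $\tau_k$ is non-decreasing in $k$, since units can be discarded.

For $k\ll N^{2/3}$, apply Theorem 1(b) to both networks. The responses have the same law. Given them, the weights are Gaussian vectors with equal covariance, and their means are at squared Mahalanobis distance

$$
\eta^2=\frac1{g^2N}\sum_{i,j}h(x_i,x_j)^2
=\frac{k^2}{g^2N}\,\mathrm{tr}\big(\langle\bar m\bar m^T\rangle\langle\bar n\bar n^T\rangle\big).
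$$

Hence $\tau_k=\mathbb E\,\mathrm{erf}\big(\eta/(2\sqrt2)\big)+o(1)$. The law of large numbers gives (i) for finite $\alpha$, and monotonicity gives it for $\alpha=\infty$. When $h=0$, this also proves the first half of (ii).

For the second half of (ii), we may assume $N^{2/3}\ll k\ll N$. If $\bar n\ne0$, choose a bounded $f$ with $\mathbb E[nf]\ne0$. Then $T_f$ has a positive limit in the structured network, and limit zero in the twin.

Otherwise $\bar n=0$ and $\bar m\ne0$, and we choose a bounded $f$ with $\mathbb E[mf]\ne0$. The cross term in Eq. 14 vanishes because $\bar n=0$. The limit of $T_f'$ therefore exceeds that of the twin by $\mathbb E[(\mathbb E[mf]\cdot n)^2]>0$. In both cases $\tau_k\to1$.

In case (iii), for every $z\in\mathbb R^d$,

$$
0=\mathbb E[m\,e^{iz\cdot x}]=e^{-z^TVz/2}\,\mathbb E[m\,e^{iz\cdot\mu}].
$$

So $\mathbb E[m\mid\mu]=0$, and likewise $\mathbb E[n\mid\mu]=0$. Reveal $(\mu_i,\zeta_i)$ to the observer, which can only increase the distance. The two laws $\mathsf L_k$ then differ only by the term $m_i\cdot n_j/N$. Lemma 2 applies with $u_i=m_i$, $v_i=n_i$ and $b=0$. Its conditions reduce to $k\ll N$. ∎

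For the statement on selected synapses, condition on all $(\theta_i,\zeta_i)$ in $\mathsf L_k$. In the two networks, the $M$ measured weights are Gaussian with a common covariance that is at least $g^2\mathrm{Id}/(2N)$. Their means differ by $m_i\cdot n_j/N=O_P(\log N/N)$, uniformly in $i,j$. The squared Mahalanobis distance is $O_P(M\log^2N/N)$, which tends to zero.

### Implementation of the Go-Nogo task

We prove Theorem 4. For $x\sim\mathcal N(0,\Delta)$, put

$$
q(\Delta)=\mathbb E\,\phi(x)^2,\qquad G(\Delta)=\mathbb E\,\phi'(x)=1-q(\Delta).
$$

We have $q'(\Delta)=\mathbb E[x\phi\phi']/\Delta\in(0,1]$. Moreover $x\phi\phi'\le\sinh^2x/\cosh^3x<2/5$, so $q'\le4/5$ for $\Delta\ge1/2$. The function

$$
\sqrt\Delta\,G(\Delta)=\frac1{\sqrt{2\pi}}\int\phi'(x)e^{-x^2/(2\Delta)}dx
$$

is increasing.

Let $\Delta_*>1/2$ be the root of the increasing function

$$
E(\Delta)=\Delta-g^2q(\Delta)-\sigma^2-\tfrac12 ,
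$$

and set $\lambda=1/G(\Delta_*)$.

In every case below, $F$ depends on $(\kappa,Q)$ only through the response variance $\Delta$. Its Jacobian has rank at most one, and a solution is non-degenerate exactly when it is a simple root of the scalar equation for $\Delta$.

**Stimulus B.** In both designs $n$ is independent of $(m,I^B)$, so $\kappa^B=0$. The equation $E(\Delta)=1/2$ has a single, simple root. The response is independent of $w$, and the readout is zero.

**Stimulus A, original design.** Integration by parts gives $\kappa=\lambda G(\Delta)$. The scalar equation is $E(\Delta)-\lambda^2G(\Delta)^2=1/2$. Its left side has a positive derivative, so the root is unique and simple. The readout is $\kappa G(\Delta)>0$. Both $m$ and $n$ are correlated with $x^A$, so the network is in class (i).

**Stimulus A, rotated design.** Put $y=(w+I^A)/\sqrt2$, which is independent of $m$. Then

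$$
\mu^A=\frac y{\sqrt2}+\Big(\kappa-\frac1{\sqrt2}\Big)m,\qquad \kappa=\frac{\lambda G(\Delta)}{\sqrt2}.
$$

The scalar equation is

$$
E(\Delta)=\frac12\Big(1-\frac{G(\Delta)}{G(\Delta_*)}\Big)^2. \tag{15}
$$

The value $\Delta_*$ is a simple root. There is no smaller root, because $E<0$ below $\Delta_*$.

For $\Delta=z^2\Delta_*$ with $z>1$, the left side of Eq. 15 is at least $(z^2-1)/10$, and the right side is at most $(1-1/z)^2/2$. The first bound exceeds the second, because $z^2(z+1)>8(z-1)$. The root is therefore unique.

At this root, $\kappa^A=1/\sqrt2$ and $\mu^A=(w+I^A)/2$. The readout is $G(\Delta_*)/2>0$. The loading $m$ is independent of $(x^A,x^B)$, so $\bar m=0$. Since $\kappa^A\ne0$, we have $\bar n\ne0$, and the network is in class (ii).

In both designs, the finite-size readout converges to its mean-field value under $\nu_{\omega^*}$ by the law of large numbers. By Lemma 1 it also does so under $\mathbb P$. ∎
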